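# A Scalar Search for the Global Optimum of the Error Controlling Criterion

Claude

*Autonomous unpublished manuscript*

## Summary

The error controlling (EC) algorithm of Zhao and Jaeger learns an $m$-dimensional observable operator model from an $N\times N$ counting matrix. It chooses two matrices $P,Q$ by minimizing a condition indicator, under the constraint that every column of $P$ sums to one. Without this constraint, a singular value decomposition solves the problem. We ask how much nonconvexity the constraint introduces.

For $2\le m<N$ and a generic counting matrix, all of the nonconvexity can be confined to one scalar variable. The constrained minimum equals $\min_t D(t)$, where $D(t)$ is the value of an explicit semidefinite program. Exact solutions of at most $\lceil 3/\varepsilon\rceil$ such programs give a pair $P,Q$ within a factor $1+\varepsilon$ of the global minimum, together with a lower bound that certifies it. Nongeneric matrices are treated by perturbation.

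Local search has no such guarantee. For $m=2$ and every $N\ge3$, we construct a stationary Markov chain whose probability matrix gives at least $N-2$ local minima that are not global.

## 1 Introduction

An *observable operator model* (OOM) [6] describes a stochastic process by one $m\times m$ matrix $\tau_a$ for each symbol $a$. These matrices are estimated from normalized counting matrices $V,W_a\in\mathbb R^{N\times N}$ by the learning equation
$$\hat\tau_a=(PW_aQ^{\mathsf T})(PVQ^{\mathsf T})^{-1},\qquad P,Q\in\mathbb R^{m\times N}.$$
Zhao and Jaeger [12] derived an error bound for this estimate and proposed to choose $P,Q$ by solving
$$\kappa^*=\min\{\kappa_1(P,Q):\ \mathbf 1_m^{\mathsf T}P=\mathbf 1_N^{\mathsf T}\},\qquad \kappa_1=\|P\|\cdot\|Q^{\mathsf T}(PVQ^{\mathsf T})^{-1}\|. \tag{1.1}$$
Here $\|\cdot\|$ is the Frobenius norm, and $\kappa_1=\infty$ if the inverse does not exist.

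The constraint normalizes the learnt model. Since $V$ and $\sum_aW_a$ have the same column sums, it implies $\mathbf 1^{\mathsf T}\sum_a\hat\tau_a=\mathbf 1^{\mathsf T}$. The predicted probabilities therefore sum to one at every sample size.

In [12], problem (1.1) is treated by column-by-column descent and by alternating pseudo-inverses. The first method was observed to reach essentially the same value from all tested starting points, but global optimality was not proved. Zhao, Jaeger and Thon later developed the error bound [13] and a non-iterative variant of EC [14]. Thon and Jaeger [10] showed that the criterion *without* the constraint is minimized by the truncated singular value decomposition (SVD), which links EC to spectral learning. The unconstrained minimum can be smaller than $\kappa^*$ by a factor of order $\sqrt N$ (Subsection 2.1). We know of no earlier method that is proved to approach $\kappa^*$ using a polynomial number of convex subproblems.

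We show that (1.1) has spurious local minima, and that it can nevertheless be solved by a search over one scalar, whatever the value of $m$. An optimal $P$ comes from a rational Krylov space. Such spaces also occur in $\mathcal H_2$ model reduction, where the standard iteration has local guarantees [4]. Recent global methods for matrix nearness in Schatten norms [11] concern different feasible sets.

Several tools come from elsewhere. Proposition 4 is a form of the maximum entropy property of interpolation at spectral zeros [1, 2, 3]. The transformation in Proposition 5 is modelled on that of Richards [9]. Reading nodes from the zeros of a polynomial found by semidefinite programming is familiar in experimental design [8]. The new ingredient is the exact duality between (1.1) and the programs of Section 3.

Section 2 restates (1.1) as a problem on subspaces. Section 3 presents the main theorem and the algorithm, and Section 4 proves the theorem. Section 5 constructs the local minima, and Section 6 concludes.

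## 2 The Error Controlling Problem

Throughout, $2\le m<N$. We call $V$ *regular* if it is nonsingular, its singular values $\sigma_1>\dots>\sigma_N$ are distinct, and none of its left singular vectors is orthogonal to $\mathbf 1_N$. Almost every matrix is regular.

### 2.1 From Matrices to Subspaces

For nonsingular $V$, put
$$C=(V^{\mathsf T}V)^{-1},\qquad u=\frac{V^{\mathsf T}\mathbf 1}{\|V^{\mathsf T}\mathbf 1\|},\qquad \alpha=u^{\mathsf T}Cu=\frac{N}{\|V^{\mathsf T}\mathbf 1\|^2}.$$
The eigenvalues of $C$ are $c_i=\sigma_i^{-2}$. Let $\mathcal S$ be the compact set of $m$-dimensional subspaces containing $u$. For $S\in\mathcal S$ with orthonormal basis $B\in\mathbb R^{N\times m}$, define
$$C_S=B^{\mathsf T}CB,\qquad F(S)=\operatorname{tr}C_S^{1/2}=\|C^{1/2}B\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm. We also regard $C_S$ as an operator on $S$.

**Proposition 1.** *Let $V$ be nonsingular. If $(P,Q)$ is feasible and $\kappa_1<\infty$, then the row space $S$ of $PV$ lies in $\mathcal S$ and $\kappa_1\ge F(S)$. Every $S\in\mathcal S$ arises from an explicit pair for which equality holds. Hence $\kappa^*=\min_{\mathcal S}F$. Moreover,*
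$$\kappa_0\le\kappa^*\le2\kappa_0,\qquad \kappa_0:=\max\Big\{\sum_{k\le m}\sigma_k^{-1},\ \sqrt\alpha\Big\}.$$

*Proof.* The constraint gives $u\in S$. Write $PV=MB^{\mathsf T}$, so that $\|P\|=\|MC_S^{1/2}\|$. Every right inverse of $PV$ has norm at least $\|M^{-1}\|$. The Cauchy–Schwarz inequality now gives $\kappa_1\ge\operatorname{tr}C_S^{1/2}$.

Given $S$, choose $\gamma>0$ and an orthogonal matrix $O$ with $\gamma O^{\mathsf T}\mathbf 1_m=C_S^{1/4}B^{\mathsf T}V^{\mathsf T}\mathbf 1_N$. Then
$$M=\gamma OC_S^{-1/4},\qquad P=MB^{\mathsf T}V^{-1},\qquad Q^{\mathsf T}=BM^{-1} \tag{2.1}$$
is feasible and attains equality.

Eigenvalue interlacing gives $F(S)\ge\sum_{k\le m}\sigma_k^{-1}$, and $u\in S$ gives $F(S)\ge\sqrt\alpha$. For the upper bound, complete $u$ by $m-1$ orthonormal vectors that are orthogonal to $u$ and lie in the span of the first $m$ eigenvectors of $C$. The triangle inequality for $\|\cdot\|_*$ gives $F\le\sqrt\alpha+\sum_{k\le m}\sigma_k^{-1}$. ∎

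The unconstrained minimum is $\sum_{k\le m}\sigma_k^{-1}$. It is close to $m^2$, for any $N$, when $V$ is close to a diagonal matrix with $m$ entries $1/m$. In contrast, $\kappa^*\ge\sqrt\alpha\ge\sqrt N$ for every nonsingular normalized counting matrix.

*A remark on matrices that are not regular.* For fixed $P,Q$, the function $V\mapsto1/\kappa_1$ is 1-Lipschitz in the spectral norm. Indeed, normalize $Q$ so that $PVQ^{\mathsf T}=I$. If $\|\tilde V-V\|_2=\delta<1/\kappa_1$, then $\|(P\tilde VQ^{\mathsf T})^{-1}\|_2\le(1-\kappa_1\delta)^{-1}$, which proves the claim.

Now let $V$ be any matrix with $\kappa^*<\infty$, and let $\tilde V$ be regular with $\|\tilde V-V\|_2\le\varepsilon/\kappa^*$, where $\varepsilon<1/3$. A pair that is $(1+\varepsilon)$-optimal for $\tilde V$ then satisfies $\kappa_1\le\kappa^*/(1-3\varepsilon)$ for $V$. From here to the end of Section 4, we assume that $V$ is regular.

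### 2.2 Rational Functions and Krylov Spaces

Define
$$G(z)=u^{\mathsf T}(z-C)^{-1}u=\sum_{i=1}^N\frac{\mu_i}{z-c_i},\qquad \nu(z)=1-zG(z)=\sum_{i=1}^N\frac{\mu_ic_i}{c_i-z}.$$
All weights $\mu_i$ are positive. On each gap $\Gamma_l=(c_l,c_{l+1})$, the function $G$ decreases from $+\infty$ to $-\infty$, and $\nu$ increases from $-\infty$ to $+\infty$. Replacing $C$ by $C_S$ defines $G_S$ and $\nu_S$.

For distinct numbers $\eta_1,\dots,\eta_{m-1}$ outside the spectrum of $C$, put
$$\mathcal K(\eta)=\operatorname{span}\{u,(\eta_1-C)^{-1}u,\dots,(\eta_{m-1}-C)^{-1}u\}.$$
By regularity this space has dimension $m$. The vector $v=(\eta_l-C)^{-1}u$ satisfies $(\eta_l-C_{\mathcal K})v=u$. So $G_{\mathcal K}$ has no pole at $\eta_l$, and
$$G_{\mathcal K}(\eta_l)=u^{\mathsf T}v=G(\eta_l). \tag{2.2}$$

All polynomials below are real, and $f_{[k]}$ denotes the coefficient of degree $k$ in $f$. For monic $p$ of degree $m$, let
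$$\Sigma(p)=\frac1\pi\int_0^\infty\log\frac{|p(-\xi^2)|}{\xi^{2m}}\,d\xi .$$
We use the formula $\int_0^\infty\log|1+\zeta^2/\xi^2|\,d\xi=\pi|\operatorname{Re}\zeta|$. If $p$ has only nonnegative zeros, it shows that $\Sigma(p)$ is the sum of their square roots. If $d$ is monic and $p(x^2)=(-1)^md(x)d(-x)$, it shows that
$$\Sigma(p)\ge d_{[m-1]},\quad\text{with equality if $d$ is stable.} \tag{2.3}$$
Here *stable* means that all zeros have negative real part.

If $p$ and $\tilde p$ have no negative zeros, the inequality $\log s\le s-1$ gives
$$\Sigma(\tilde p)-\Sigma(p)\le\frac1\pi\int_0^\infty\Big(\frac{\tilde p(-\xi^2)}{p(-\xi^2)}-1\Big)d\xi. \tag{2.4}$$

Finally, a *monic pair* $(\chi,n)$ consists of monic polynomials of degrees $m$ and $m-1$. Its *mean* is $n_{[m-2]}-\chi_{[m-1]}$, the coefficient of $z^{-2}$ in the expansion of $n/\chi$ at infinity.

## 3 The Scalar Search

### 3.1 A Family of Concave Programs

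For $t>0$, let $\omega=\omega(t)$ be the solution of $G(\omega)=1/t$ in $\Gamma_{m-1}$. It increases with $t$. Call $t$ *admissible* if $\nu(\omega)=1-\omega/t>0$. Every number larger than an admissible one is admissible.

Let $h(z)=\prod_{i<m}(z-c_i)$. With a monic pair $(\chi,n)$ we associate
$$\psi=\chi-tn,\qquad R=h\,(n-G\chi).$$
The function $R$ has no pole in $[0,\omega]$. Consider the following program over monic pairs:
$$\begin{array}{rl}
D(t)=\text{maximum of} & \Sigma(\psi)-\sqrt\omega\\[2pt]
\text{subject to} & R(z)\ge0\quad(0\le z\le\omega),\\
& (-1)^m\chi(0)\ge0,\\
& n_{[m-2]}-\chi_{[m-1]}\le\alpha .
\end{array} \tag{3.1}$$
There are $2m-1$ unknowns, and all constraints are affine. Proposition 3 will show that, for admissible $t$, every feasible $\psi$ has only nonnegative zeros. The objective is therefore concave.

**Theorem 2 (the scalar search theorem).** *Let $V$ be regular and $2\le m<N$.*

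1. *For every admissible $t$, the maximum in (3.1) is attained. For any maximizer, $R$ has exactly $m-1$ distinct zeros $\eta_1,\dots,\eta_{m-1}$ in $[0,\omega]$. None is an eigenvalue of $C$, and*
$$\kappa^*\le F(\mathcal K(\eta))\le D(t).$$
2. *Some admissible $t^*\le2(\kappa^*)^2$ satisfies $D(t^*)=\kappa^*$. Thus*
$$\kappa^*=\min_{t\ \mathrm{admissible}}D(t).$$
3. *The function $D(t)-\sqrt t$ is nonincreasing on the admissible numbers.*

### 3.2 The Semidefinite Form

By (2.3), on the feasible set we have
$$\Sigma(\psi)=\max\{d_{[m-1]}:\ d\text{ monic of degree }m,\ \ |d(i\xi)|^2\le(-1)^m\psi(-\xi^2)\ \text{for all real }\xi\}.$$
Write $d(i\xi)=(a_1+ia_2)^{\mathsf T}v(\xi)$, where $v(\xi)=(1,\xi,\dots,\xi^m)^{\mathsf T}$ and the real vectors $a_1,a_2$ are affine in $d$. A polynomial that is nonnegative on $\mathbb R$ is a sum of squares. So the condition on $d$ holds exactly when some symmetric $X$ satisfies
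$$v(\xi)^{\mathsf T}Xv(\xi)\equiv(-1)^m\psi(-\xi^2),\qquad X\succeq a_1a_1^{\mathsf T}+a_2a_2^{\mathsf T}.$$
By a Schur complement, the second condition is a linear matrix inequality of order $m+3$.

The function $R(z)\prod_{i\ge m}(c_i-z)$ is a polynomial of degree at most $2N-2$. By the Markov–Lukács theorem (see [7]), it is nonnegative on $[0,\omega]$ exactly when it equals $s_0+z(\omega-z)s_1$, where $s_0,s_1$ are sums of squares of degrees at most $2N-2$ and $2N-4$.

Hence (3.1) is a semidefinite program (SDP) with three matrix blocks, each of order at most $N+2$.

### 3.3 The Overall Algorithm

- **Inputs:** a regular matrix $V$, the dimension $m$ and a tolerance $\varepsilon>0$.
- **Initialization:** compute the SVD of $V$, and from it $G$, $\alpha$ and $\kappa_0$.
- **Search:** solve (3.1) at the admissible points among $t_j=(j\varepsilon\kappa_0)^2$, $j=1,\dots,\lceil3/\varepsilon\rceil$. Let $\hat D$ be the least value found.
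- **Output:** take the zeros $\eta$ of the corresponding $R$ in $[0,\omega]$, and return the pair (2.1) for $S=\mathcal K(\eta)$.

Since $\sqrt{t^*}\le2\sqrt2\,\kappa_0<3\kappa_0$, some grid point satisfies $0\le\sqrt{t_j}-\sqrt{t^*}\le\varepsilon\kappa_0$. This point is admissible, and Theorem 2 gives
$$\hat D-\varepsilon\kappa_0\ \le\ \kappa^*\ \le\ \kappa_1(P,Q)\ \le\ \hat D\ \le\ (1+\varepsilon)\kappa^*. \tag{3.2}$$
The number of SDPs does not depend on $m$, on $N$ or on the conditioning of $V$. We count SVDs, SDP solutions and root finding as exact operations and do not analyse rounding errors.

## 4 Proof of the Scalar Search Theorem

### 4.1 The Feasible Set

A pair is *strictly feasible* if all inequalities in (3.1) are strict.

**Proposition 3.** *Let $t$ be admissible. The feasible set of (3.1) is nonempty and compact, and the strictly feasible pairs are dense in it. Each strictly feasible pair has the form*
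$$\frac{n(z)}{\chi(z)}=\sum_{l=1}^m\frac{y_l^2}{z-c_l'},\qquad c_l'>0,\quad y_l\ne0,\quad\|y\|=1 .$$

*Proof.* Obtain $G_0$ from $G$ by moving the poles $c_{m+1},\dots,c_N$ to $c_m$. Put
$$\chi(z)=\prod_{i\le m}(z+\delta-c_i),\qquad n(z)=\chi(z)G_0(z+\delta).$$
At $\delta=0$ we have $R=h^2(z-c_m)(G_0-G)$. This is nonnegative on $[0,\omega]$ and vanishes there only at $c_1,\dots,c_{m-1}$. For any monic pair,
$$R(c_i)=-\mu_ih'(c_i)\chi(c_i)\qquad(i<m). \tag{4.1}$$
So at $\delta=0$ we have $\partial_\delta R(c_i)=\mu_ih'(c_i)^2(c_m-c_i)>0$. Hence $R>0$ on $[0,\omega]$ for small $\delta>0$. The other two constraints are then strict as well. Density follows from convexity.

Now take any strictly feasible pair. By (4.1) and the sign of $\chi(0)$, the zeros of $\chi$ satisfy
$$0<c_1'<c_1<c_2'<\dots<c_{m-1}<c_m'.$$
Let $w_l=n(c_l')/\chi'(c_l')$, so that $\sum_l w_l=1$. If $c_l'\le\omega$, then $h(c_l')n(c_l')=R(c_l')>0$. Both $h(c_l')$ and $\chi'(c_l')$ have sign $(-1)^{m-l}$, so $w_l>0$.

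If $c_m'>\omega$, then $\chi(\omega)<0$, and $R(\omega)>0$ gives $n(\omega)/\chi(\omega)<1/t$. Therefore
$$0<1-\frac\omega t<\sum_l\frac{w_lc_l'}{c_l'-\omega}<\frac{w_mc_m'}{c_m'-\omega}.$$
So $w_m>0$ in this case too, and we put $y_l=\sqrt{w_l}$. Since $w_mc_m'\le\alpha$, we also get $c_m'\le\omega+\alpha/(1-\omega/t)$. The feasible set is thus bounded, and it is clearly closed. ∎

With $C'=\operatorname{diag}(c_l')$, the polynomial $\chi-sn$ is the characteristic polynomial of $C'+syy^{\mathsf T}$. For $s>0$ its zeros are positive, and
$$\Sigma(\chi-sn)=\big\|\,[\,C'^{1/2},\ \sqrt s\,y\,]\,\big\|_*$$
is 1-Lipschitz in $\sqrt s$. By density, every feasible pair has the same Lipschitz property, and the zeros of $\chi-sn$ are nonnegative.

*Proof of Theorem 2(3).* Let $t'<t$ be admissible. A maximizer $(\chi,n)$ for $t$ exists by compactness. It is feasible for $t'$, because $\omega(t')<\omega(t)$. Hence
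$$D(t')\ge\Sigma(\chi-t'n)-\sqrt{\omega(t')}\ge D(t)-(\sqrt t-\sqrt{t'}).\qquad∎$$

### 4.2 Two Comparisons

Subspaces and feasible pairs will both be compared with the following object. Let $0<\eta_1<\dots<\eta_{m-1}$, and write
$$x_l=\sqrt{\eta_l},\qquad q(z)=\prod_{l<m}(z-\eta_l),\qquad r(z)=\frac{q(z)}{z-\eta_{m-1}}.$$

**Definition.** An *impedance with nodes $\eta$* is a rational function $Z=b/d$, where $d$ is monic and stable of degree $m$, such that for some $\rho>0$,
$$Z(x)=\frac1x-\frac\rho{x^2}+\frac{\hat\alpha}{x^3}+O(x^{-4}),\qquad \frac{Z(x)+Z(-x)}2=-\rho\,\frac{q(x^2)}{p(x^2)}. \tag{4.2}$$
Here $p(x^2)=(-1)^md(x)d(-x)$. We call $\hat\alpha$ its *mean* and $\operatorname{val}Z=d_{[m-1]}=\Sigma(p)$ its *value*.

By (4.2), $\operatorname{Re}Z>0$ on the imaginary axis, and hence in the right half-plane.

We need two elementary facts about real rational functions.

**(A)** Suppose $K=1+k/x+O(x^{-2})$ at infinity, and $K$ has no pole on the imaginary axis except possibly a simple pole at $0$. Then
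$$\frac1\pi\int_0^\infty(\operatorname{Re}K(i\xi)-1)\,d\xi=\frac k2-\frac12\operatorname{Res}_0K-\sum_{\operatorname{Re}\zeta>0}\operatorname{Res}_\zeta K.$$

**(B)** Suppose $E\sim x$ at infinity, and $E$ is finite with negative real part on the imaginary axis. Then, in the right half-plane, $E$ has exactly one more zero than it has poles.

Fact (A) is the residue theorem. For (B), apply the argument principle to a large half-disc: the argument of $E$ gains $\pi$ along the arc and $\pi$ along the axis.

**Proposition 4.** *Let $Z$ be an impedance. Let $(\tilde p,\tilde n)$ be a monic pair with the same mean, such that $\tilde p$ has only positive zeros and $x_l\tilde n(\eta_l)=Z(x_l)\tilde p(\eta_l)$ for all $l$. Then $\Sigma(\tilde p)\le\operatorname{val}Z$.*

*Proof.* The function
$$K(x)=\frac{x\tilde n(x^2)-Z(x)\tilde p(x^2)}{\rho\,q(x^2)}$$
has no pole in the closed right half-plane, and it is $1+O(x^{-2})$ at infinity. Its real part on the imaginary axis is $\tilde p/p$. By (A), the right side of (2.4) is zero. ∎

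For the second comparison, put $t=x_{m-1}/Z(x_{m-1})>0$ and $E(x)=x-tZ(x)$. By (B), the only zero of $E$ in the closed right half-plane is $x_{m-1}$, and it is simple. So
$$xd-tb=(x-x_{m-1})\tilde d$$
with $\tilde d$ monic and stable. Define $\psi_Z(x^2)=(-1)^m\tilde d(x)\tilde d(-x)$. Comparing coefficients of $x^m$, and using (2.3) and (4.2), we obtain
$$\Sigma(\psi_Z)=\operatorname{val}Z+x_{m-1},\qquad \frac12\Big(\frac1{E(x)}+\frac1{E(-x)}\Big)=-t\rho\,\frac{r(x^2)}{\psi_Z(x^2)}. \tag{4.3}$$

**Proposition 5.** *Let $\Delta(x)=r(x^2)E(x)$. For every monic pair $(\chi,n)$ with mean $\alpha'$, and with $\psi=\chi-tn$,*
$$\frac1\pi\int_0^\infty\Big(\frac{\psi(-\xi^2)}{\psi_Z(-\xi^2)}-1\Big)d\xi=\frac{\alpha'-\hat\alpha}{2\rho}-\frac{\chi(0)}{2t\rho\,r(0)}-\sum_{l<m}\frac{x_ln(\eta_l)-Z(x_l)\chi(\eta_l)}{\rho\,x_l\,\Delta'(x_l)}. \tag{4.4}$$
*If, in addition, $t$ is admissible, $\hat\alpha=\alpha$, and $\eta_l\in\Gamma_l$ and $Z(x_l)=x_lG(\eta_l)$ for all $l$, then $D(t)\le\operatorname{val}Z$.*

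*Proof.* Apply (A) to
$$K(x)=\frac1{t\rho\,r(x^2)}\Big(\frac{\chi(x^2)}x-\frac{\psi(x^2)}{E(x)}\Big)=\frac{xn(x^2)-Z(x)\chi(x^2)}{\rho\,x\,\Delta(x)}.$$
The first form gives the residue at $0$. With (4.3), it also gives the real part $\psi/\psi_Z$ on the imaginary axis. The second form gives the residues at the $x_l$ and the expansion $K=1+(\alpha'-\hat\alpha)/(\rho x)+O(x^{-2})$. This proves (4.4).

Under the additional assumptions, $\eta_{m-1}=\omega(t)$. The positive zeros of $\Delta$ are exactly $x_1,\dots,x_{m-1}$. They are simple, and $\Delta$ is positive near $+\infty$. So $\Delta'(x_l)$ has sign $(-1)^{m-1-l}$, which is also the sign of $h(\eta_l)$. Furthermore, $r(0)$ has sign $(-1)^m$.

For a feasible pair, the three constraints of (3.1) therefore make all three contributions to the right side of (4.4) nonpositive. By (2.4) and (4.3), $\Sigma(\psi)-\sqrt\omega\le\operatorname{val}Z$. ∎

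### 4.3 From an Optimal Subspace to an Impedance

Call $S\in\mathcal S$ *cyclic* if $G_S$ has $m$ distinct poles. This is the nonvanishing of the Gram determinant of $u,C_Su,\dots,C_S^{m-1}u$, an analytic function on the connected manifold $\mathcal S$. It holds for $\operatorname{span}\{u,Cu,\dots,C^{m-1}u\}$, so cyclic subspaces are dense.

For cyclic $S$, write $G_S(z)=\sum_ky_k^2/(z-s_k^2)$ with $0<s_1<\dots<s_m$, and define
$$Z_S(x)=\sum_k\frac{y_k^2}{x+s_k}.$$
Its odd part is $xG_S(x^2)$. Its even part is $\sum_ky_k^2s_k/(s_k^2-x^2)$, which has one zero $x_l$ in each interval $(s_l,s_{l+1})$. So $Z_S$ is an impedance with nodes $\eta_l^S=x_l^2$, mean $\alpha$ and value $F(S)$. The numbers
$$\nu_l:=\nu_S(\eta_l^S)=1-x_lZ_S(x_l)=\sum_k\frac{y_k^2s_k}{x_l+s_k} \tag{4.5}$$
satisfy $1>\nu_1>\dots>\nu_{m-1}>0$.

**Proposition 6.** *Let $S$ be cyclic, and define $\eta_l\in\Gamma_l$ by $\nu(\eta_l)=\nu_l$. Then $F(\mathcal K(\eta))\le F(S)$. The inequality is strict unless $\eta=\eta^S$.*

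*Proof.* We first compare the nodes. Put $J=I-uu^{\mathsf T}/(1-\nu_l)$. Then
$$\det(C-zJ)=\det(C-z)\,\frac{\nu(z)-\nu_l}{1-\nu_l}.$$
This polynomial has one zero in each gap and no other positive zero. So $1/\eta_l$ is the $l$-th largest eigenvalue of $J$ relative to the positive definite matrix $C$. In the same way, $1/\eta_l^S$ is the $l$-th largest eigenvalue after both forms are restricted to $S$. The Courant–Fischer theorem gives $\eta_l\le\eta_l^S$.

Next let $\mathcal K=\mathcal K(\eta)$, $\eta_0=0$ and $\nu_0=1$. By (2.2), $\nu_{\mathcal K}(\eta_l)=\nu_l$ for $0\le l<m$. The function $\nu_{\mathcal K}$ increases strictly between its poles and is negative beyond the last pole. It must therefore have a pole in each of the $m$ intervals
$$(\eta_0,\eta_1),\ \dots,\ (\eta_{m-2},\eta_{m-1}),\ (\eta_{m-1},\infty).$$
In particular $\mathcal K$ is cyclic. This argument uses only the weak inequalities $1\ge\nu_1\ge\dots\ge\nu_{m-1}\ge0$.

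Write $G_{\mathcal K}=\tilde n/\tilde p$ with $\tilde p=\det(z-C_{\mathcal K})$. By the interlacing just proved, there are $w_l>0$ with
$$\frac{\tilde p}{\prod_{l=0}^{m-1}(z-\eta_l)}=1-\sum_{l=0}^{m-1}\frac{w_l}{z-\eta_l},\qquad \frac{\tilde p-z\tilde n}{\prod_{l=0}^{m-1}(z-\eta_l)}=-\sum_{l=0}^{m-1}\frac{\nu_lw_l}{z-\eta_l}. \tag{4.6}$$
Thus $\tilde p$ is the characteristic polynomial of $\operatorname{diag}(0,\eta)+vv^{\mathsf T}$, where $v_l=\sqrt{w_l}$. Expansion at infinity gives $\sum_l\nu_lw_l=\alpha$.

Now replace $\eta_l$ by $\eta_l^S$ in (4.6) for $l\ge1$, keeping all $w_l$ and $\nu_l$. Since $\nu_0=1$, this defines a monic pair $(\hat p,\hat n)$, again with mean $\alpha$. By (4.5), it satisfies the hypotheses of Proposition 4 for $Z_S$. Hence
$$F(\mathcal K)=\operatorname{tr}\sqrt{\operatorname{diag}(0,\eta)+vv^{\mathsf T}}\ \le\ \operatorname{tr}\sqrt{\operatorname{diag}(0,\eta^S)+vv^{\mathsf T}}=\Sigma(\hat p)\ \le\ F(S).$$
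The first inequality is strict unless $\eta=\eta^S$. ∎

Choose cyclic subspaces whose values tend to $\kappa^*$, and pass to a subsequence along which the numbers (4.5) converge. The associated Krylov spaces converge to a minimizer $S$ of $F$. This minimizer is cyclic, because the weak inequalities between the $\nu_l$ survive the limit.

Apply Proposition 6 to this $S$. Minimality forces $\eta=\eta^S$, so $\eta_l^S\in\Gamma_l$ and $Z_S(x_l)=x_lG(\eta_l^S)$. The number $t^*=x_{m-1}/Z_S(x_{m-1})$ is admissible, since $\nu_{m-1}>0$. Proposition 5 and the bound $Z_S(x)\ge1/(x+s_m)$ give
$$D(t^*)\le\kappa^*,\qquad t^*\le x_{m-1}(x_{m-1}+s_m)\le2(\kappa^*)^2 .$$
Part (2) of Theorem 2 now follows from part (1), which we prove next.

### 4.4 From an Optimal Pair to a Subspace

Fix an admissible $t$ and a maximizer $(\chi,n)$ of (3.1).

**The multiplier identity.** First, $\psi(0)\ne0$. Otherwise, move towards a strictly feasible pair with polynomial $\psi^\circ$. By monotone convergence, the one-sided derivative of the objective would be $\frac1\pi\int_0^\infty(\psi^\circ/\psi-1)(-\xi^2)\,d\xi=+\infty$.

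So $\psi$ has only positive zeros, and $\Sigma$ is differentiable at $\psi$ with derivative
$$\langle f\rangle=\frac1\pi\int_0^\infty\frac{f(-\xi^2)}{\psi(-\xi^2)}\,d\xi .$$

We use the multiplier rule of semi-infinite programming [5]. Suppose that affine constraints depend continuously on a compact index set and admit a strictly feasible point. Then, at a maximizer where the objective is differentiable, its gradient is cancelled by a nonnegative combination of the gradients of finitely many active constraints.

In our case there are distinct zeros $\eta_1<\dots<\eta_k$ of $R$ in $[0,\omega]$, numbers $\lambda_1,\dots,\lambda_k>0$ and numbers $\lambda_0,\lambda_\infty\ge0$ such that
$$\langle f-tg\rangle+\sum_{l=1}^k\lambda_l\,[h(g-Gf)](\eta_l)+\lambda_0(-1)^mf(0)+\lambda_\infty(f_{[m-1]}-g_{[m-2]})=0 \tag{4.7}$$
whenever $\deg f\le m-1$ and $\deg g\le m-2$. The numbers $\lambda_0$ and $\lambda_\infty$ belong to the second and third constraints of (3.1), and each vanishes unless its constraint is active.

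**Both scalar constraints are active.** On $[0,\omega]$, the function $hG$ has one simple zero $\gamma_l$ in each of $\Gamma_1,\dots,\Gamma_{m-2}$ and no other zero. Its sign at $0$ is $(-1)^m$. Take $g=0$ and $f=z\prod_{l\le m-2}(z-\gamma_l)$. Then $hGf\ge0$ on $[0,\omega]$ and $\langle f\rangle<0$. So (4.7) gives $\lambda_\infty>0$.

Similarly, on $[0,\omega)$ the function $h(1-tG)$ has one simple zero $e_l$ in each of these gaps and no other zero. Its sign at $0$ is $(-1)^{m-1}$. Take $g=\prod_{l\le m-2}(z-e_l)$ and $f=tg$. Then $h(1-tG)g\le0$ on $[0,\omega]$, so (4.7) gives $\lambda_0t|g(0)|\ge\lambda_\infty>0$.

Consequently $\chi(0)=0$, and the pair has mean $\alpha$. Since $\psi(0)\neq0$, we also have $R(0)\ne0$.

**Counting the zeros of $R$.** Suppose $k\le m-2$. Choose a monic $g$ of degree $m-2$ whose zeros are positive and include all $\eta_l$, and put $f=zg$. Then (4.7) reads $\langle(z-t)g\rangle=0$. This is impossible, because the integrand has constant sign. So $k\ge m-1$.

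Suppose next that $R$ has $m-1$ distinct zeros in the open interval $(0,\omega)$. They are at least double. Let $\tilde q$ be the monic polynomial with these simple zeros, and consider
$$\frac{R\,\chi}{z\,h\,\tilde q^{\,2}}=\frac{(n-G\chi)\,\chi}{z\,\tilde q^{\,2}}.$$
Because the mean is $\alpha$, this function is $O(z^{-2})$ at infinity, so its residues sum to zero. Its only possible poles are the $c_i$.

- If $\tilde q(c_i)=0$, then $\chi(c_i)=0$ by (4.1), and there is no pole at $c_i$.
- Otherwise the residue at $c_i$ is $-\mu_i\chi(c_i)^2/(c_i\tilde q(c_i)^2)\le0$.

Hence $\chi$ vanishes at all $N>m$ points $c_i$, which is a contradiction.

It follows that $k=m-1$, that $\eta_{m-1}=\omega$, and that $R$ has no further zeros in $[0,\omega]$. We now use the notation $x_l,q,r$ of Subsection 4.2 for these nodes.

**Constructing the impedance.** Put
$$A_l=\lambda_l(hG)(\eta_l),\qquad B_l=\lambda_lh(\eta_l),\qquad \Lambda(\varphi)=B_{m-1}\varphi(\omega)-t\langle\varphi\rangle .$$
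Since $tA_{m-1}=B_{m-1}$, identity (4.7) with $f(0)=0$ becomes
$$t^{-1}\Lambda(f-tg)=\sum_{l\le m-2}\big(B_lg(\eta_l)-A_lf(\eta_l)\big)+\lambda_\infty(f_{[m-1]}-g_{[m-2]}).$$
For $l\le m-2$, let $r_l=r/(z-\eta_l)$. The choices $(f,g)=(0,r)$, $(zr,0)$, $(0,r_l)$ and $(tzr_l,zr_l)$ give, in this order,
$$\Lambda(r)=\lambda_\infty,\quad \Lambda(zr)=t\lambda_\infty,\quad \Lambda(r_l)=-B_lr'(\eta_l),\quad (B_l-tA_l)\,\eta_l\,r'(\eta_l)=\lambda_\infty. \tag{4.8}$$

Set $\rho=1/(2\lambda_\infty)$. For $\operatorname{Re}x>0$, with $\Lambda$ acting in the variable $z$, define
$$Y(x)=\frac{x}{\lambda_\infty}\,\Lambda\Big(\frac{r(z)}{x^2-z}\Big)=\frac{B_{m-1}r(\omega)}{\lambda_\infty}\,\frac{x}{x^2-\omega}-t\rho\,U(x),$$
where
$$U(x)=\frac2\pi\int_0^\infty\frac{x}{x^2+\xi^2}\,\frac{r(-\xi^2)}{\psi(-\xi^2)}\,d\xi .$$
Let $\tilde d(x)=\prod(x+\sqrt e)$, where $e$ runs over the zeros of $\psi$ with multiplicity. By partial fractions and Cauchy's formula, $U$ is the strictly proper rational function with denominator $\tilde d$ and even part $r(x^2)/\psi(x^2)$.

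Thus $Y$ is rational, and its even part is $-t\rho\,r(x^2)/\psi(x^2)$. This is negative on the imaginary axis. The first two equations of (4.8), with dominated convergence as $x\to+\infty$, give $Y=x^{-1}+tx^{-3}+O(x^{-4})$. The even part supplies the next coefficient:
$$Y(x)=x^{-1}+tx^{-3}-t\rho\,x^{-4}+O(x^{-5}). \tag{4.9}$$

Since $R(\omega)=0$, we have $\psi(\omega)=0$, so $x+\sqrt\omega$ divides $\tilde d$. Hence
$$Y=\frac{d}{(x-\sqrt\omega)\,\tilde d}$$
with $d$ monic of degree $m$. The function $Y$ has at most one pole in the right half-plane. Fact (B), applied to $1/Y$, shows that it has exactly one pole and no zero there. So $d$ is stable.

Define $Z=(x-1/Y)/t$. It has denominator $d$, and (4.9) gives the expansion in (4.2). With $p(x^2)=(-1)^md(x)d(-x)$, its even part is
$$-\frac{Y(x)+Y(-x)}{2t\,Y(x)Y(-x)}=\rho\,\frac{r(x^2)\,(\omega-x^2)}{p(x^2)}=-\rho\,\frac{q(x^2)}{p(x^2)}.$$
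Thus $Z$ is an impedance with nodes $\eta$. The pole of $Y$ gives $Z(\sqrt\omega)=\sqrt\omega/t$. So the construction before (4.3) returns the same $t$ and gives $\psi_Z=\psi$. In particular,
$$\operatorname{val}Z=\Sigma(\psi)-\sqrt\omega=D(t).$$

**Interpolation and mean.** For $l\le m-2$, the last two equations of (4.8) give
$$Y(x_l)=-\frac{x_l\Lambda(r_l)}{\lambda_\infty}=\frac{B_l}{x_l(B_l-tA_l)}.$$
Since $Y(x_l)\ne0$, we have $h(\eta_l)\ne0$. So $\eta_l$ is not an eigenvalue of $C$, and $A_l=B_lG(\eta_l)$. It follows that $Z(x_l)=x_lG(\eta_l)$. This also holds for $l=m-1$, because $G(\omega)=1/t$.

Apply (4.4) to the maximizer itself. The left side is zero, and so are $\chi(0)$ and every term of the sum. Hence $Z$ has mean $\alpha$.

Finally let $\mathcal K=\mathcal K(\eta)$, $\tilde p=\det(z-C_{\mathcal K})$ and $\tilde n=\tilde p\,G_{\mathcal K}$. This pair has mean $\alpha$, and by (2.2) it meets the interpolation conditions of Proposition 4. Therefore
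$$F(\mathcal K)=\Sigma(\tilde p)\le\operatorname{val}Z=D(t).$$
This proves part (1) and completes the proof of Theorem 2. ∎

## 5 Examples with Many Local Minima

A symmetric matrix with positive entries summing to one is the matrix of pair probabilities of a stationary reversible Markov chain. It is the probability matrix of [12] for basic strings of length one.

**Proposition 7.** *Let $m=2$ and $N\ge3$. There is a regular matrix $V$ of this kind for which (1.1) has at least $N-2$ local minimizers that are not global, with pairwise different row spaces of $P$.*

*Proof.* The row space of $PV$ depends continuously on $P$. By Proposition 1, the pair (2.1) of a local minimizer of $F$ is therefore a local minimizer of $\kappa_1$. So it suffices to consider $F$.

*A function with $N-1$ global minimizers.* Choose distinct $\zeta_1,\dots,\zeta_{N-1}\in(0,1)$ with $\prod_j\zeta_j^2>1-1/N$. The matrix $H=[(1-\zeta_i\zeta_j)^{-1}]$ is positive definite. Put
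$$T=H^{1/2}\operatorname{diag}(\zeta)H^{-1/2},\qquad \beta=H^{-1/2}\mathbf 1 .$$
Then $T^{\mathsf T}T+\beta\beta^{\mathsf T}=I$. For $0<\delta<\min_j\zeta_j$, let
$$L=\begin{bmatrix}\delta&\beta^{\mathsf T}\\0&M\end{bmatrix},\qquad M=T-\delta I .$$
Let $\mathbf e$ be the first unit vector of $\mathbb R^N$. For a unit vector $w\in\mathbb R^{N-1}$, let $\Phi(w)$ be the nuclear norm of $L$ restricted to $\operatorname{span}\{\mathbf e,(0,w)\}$. The trace and determinant of the $2\times2$ Gram matrix give
$$\Phi(w)^2=(\beta^{\mathsf T}w)^2+(\delta+\|Mw\|)^2=1+2\delta\big(\|Mw\|-w^{\mathsf T}Mw\big). \tag{5.1}$$
So $\Phi\ge1$, with equality exactly at the unit eigenvectors $\pm w_1,\dots,\pm w_{N-1}$ of $T$.

*Realization by a Markov chain.* Choose an orthogonal $O$ with $O\mathbf e=\mathbf 1/\sqrt N$, and put
$$V=\gamma\,O(LL^{\mathsf T})^{-1/2}O^{\mathsf T},$$
where $\gamma>0$ makes the entries sum to one. The matrix $\Omega=O(LL^{\mathsf T})^{-1/2}L$ is orthogonal, and $C=\gamma^{-2}\Omega L^{\mathsf T}L\Omega^{\mathsf T}$. Since $L\mathbf e=\delta\mathbf e$, we also have $u=\Omega\mathbf e$. In these coordinates, $F=\Phi/\gamma$.

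At $\delta=0$ we have $L^{\mathsf T}L=\operatorname{diag}(0,I)$. Hence $LL^{\mathsf T}=I-\ell\ell^{\mathsf T}$ for a unit vector $\ell$ with
$$(\mathbf e^{\mathsf T}\ell)^2=1-\|\beta\|^2=\det(T)^2>1-1/N.$$
Choose the sign of $\ell$ so that the entries of the unit vector $O\ell$ sum to more than $\sqrt{N-1}$. By the Cauchy–Schwarz inequality, all these entries are positive. As $\delta\to0$, the matrix $V/\|V\|_2$ tends to $(O\ell)(O\ell)^{\mathsf T}$. Fix $\delta$ so small that $V$ has positive entries.

*Breaking the tie.* Choose $v$ orthogonal to $w_1$ but to no other $w_j$. Replace $M$ by $(I+svv^{\mathsf T})M$ with small $s>0$, and rebuild $V$. The first equality in (5.1) still holds. So $\Phi$ does not decrease anywhere, and it now equals $1$ only at $\pm w_1$.

Fix disjoint small closed neighbourhoods of the lines $\mathbb Rw_j$. For small $s$, the value of $\Phi$ at each centre stays below its minimum on the boundary of that neighbourhood. Each neighbourhood therefore contains a local minimizer, and for $j\ge2$ its value exceeds $\Phi(w_1)$. These strict inequalities, and the positivity of $V$, persist under a small symmetric perturbation that makes $V$ regular. ∎

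Each of these pairs is a fixed point of the alternating pseudo-inverse method of [12]. Both steps of that method minimize a strictly convex quadratic on an affine set, so neither step can leave a local minimizer. The differences between the minimal values in this construction may be small. We make no claim about the column-by-column method of [12], whose line searches are not local.

## 6 Conclusion

The constraint that normalizes the learnt OOM turns the EC criterion from an SVD problem into one with spurious local minima. For $m=2$, their number can grow linearly with $N$. For regular $V$ and every $2\le m<N$, the global minimum is nevertheless the minimum of a semidefinite value function of one variable, and a fixed grid of $\lceil3/\varepsilon\rceil$ points determines it within a factor $1+\varepsilon$.

These results concern the criterion (1.1), and they do not say that a smaller $\kappa_1$ always gives a more accurate model. Two questions remain open. One is to find a numerically stable implementation of (3.1), for which the monomial basis is probably unsuitable. The other is whether the certificate (3.2) can be updated cheaply after each new observation, as the online EC algorithm would require.
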